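\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\renewcommand{\Pr}{\mathrm{Pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Adaptive Confidence Sets in $L^2$ at a Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Honest $L^2$-confidence sets for a density, computed from a sample of fixed size, cannot adapt over a range $[r,R]$ of Sobolev smoothness with $R>2r$ unless part of the model is removed. We show, for $r>1/2$ and every finite $R>2r$, that nothing need be removed if the statistician may stop sampling at a data-driven time $\tau\in[n,n^K]$, the diameter being compared with the minimax rate for $\tau$ observations. We also determine how large $K$ has to be. Suppose that, as $n\to\infty$, coverage may fail with probability $\alpha\in(0,1/4]$, and adaptation to smoothness and to an arbitrary Sobolev norm may fail with probability $\alpha'\in[0,1/2]$. Then the optimal exponent satisfies $\log K\asymp(\alpha^d+\alpha\alpha')^{-1}$, where $d=\lceil\log_2(R/r)\rceil-1$. For $\alpha'=0$ and small $\alpha$, a random sample size that ignores the data fails for every $K$.
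\end{abstract}

\section{Introduction}

The error of an adaptive estimator is harder to certify than to achieve. For $L^2$-loss the extent of this difficulty was determined by Bull and Nickl \cite{BN}. Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$ in a Sobolev ball $\Sigma(r,B_0)$ on $[0,1]$, where $r>1/2$. One would like a set that covers every such $f$ with prescribed probability, and whose diameter is of order $B^{1/(2s+1)}n^{-s/(2s+1)}$ whenever $f\in\Sigma(s,B)$, $s\in[r,R]$, $B\ge1$. Such sets exist if $R<2r$. If $R>2r$ they do not, and adaptation is recovered in \cite{BN} by deleting from the model a shell around each of a finite grid of smoother balls.

In this article we ask whether these deletions are still needed when the statistician decides when to stop sampling. We show that they are not, and we find the cost of avoiding them.

Consider a stopping time $\tau_n$ with values in $[n,n^K]$, and an $L^2$-ball $C_n$ of radius $|C_n|$ computed from the first $\tau_n$ observations. We require, uniformly over $f\in\Sigma(r,B_0)$ and $s\in[r,R]$ as $n\to\infty$, that
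\begin{align}
\Pr_f\{f\notin C_n\}&\le\alpha+o(1),\label{hon}\\
\Pr_f\left\{|C_n|>L\|f\|_{s,2}^{1/(2s+1)}\tau_n^{-s/(2s+1)}\right\}&\le\alpha'+o(1),\label{ada}
\end{align}
for some constant $L$. Here $\|f\|_{s,2}\in[1,\infty]$ is the Sobolev norm; see Section \ref{setting} for definitions. For $K=1$ this is the asymptotic form of Definition 1 in \cite{BN}. The benchmark in (\ref{ada}) is the minimax rate for the number of observations actually taken. Sampling for longer therefore does not by itself help, because the benchmark shrinks too. Let $K^*(\alpha,\alpha')$ be the infimum of those $K\ge1$ for which (\ref{hon}) and (\ref{ada}) can be achieved.

\begin{theorem}\label{main}
Let $r>1/2$ and $2r<R<\infty$, let $\Sigma(r,B_0)$ be nonempty, and let $d\ge1$ be the integer with $2^dr<R\le2^{d+1}r$. There are constants $0<c<c'<\infty$, depending only on $r,R$, such that for all $0<\alpha\le1/4$ and $0\le\alpha'\le1/2$,
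\[
\frac{c}{\alpha^d+\alpha\alpha'}\le\log K^*(\alpha,\alpha')\le\frac{c'}{\alpha^d+\alpha\alpha'}.
\]
\end{theorem}

In particular $K^*$ is finite, so honest adaptive inference is possible on the whole ball for every finite $R$. If the diameter bound is to hold with probability tending to one, then $\log K^*\asymp\alpha^{-d}$. The threshold $R=2r$ of the fixed-sample theory is thus the first in a sequence $2r,4r,8r,\dots$, each of which costs a further factor $1/\alpha$. If instead $\alpha'=\alpha$, then $\log K^*$ is of order $\alpha^{-1}$ for $2r<R\le4r$, and of order $\alpha^{-2}$ for every $R>4r$.

The origin of $d$ can be described informally. To reach accuracy $\varepsilon$ at smoothness $s$ one estimates $\varepsilon^{-1/s}$ coefficients from $\varepsilon^{-2-1/s}$ observations. The same observations determine the sum of squares of the first $\varepsilon^{-2/s}$ coefficients to within $\varepsilon^2$. So we are misled only if $f$ behaves, at accuracy $\varepsilon$, like a function of smoothness below $s/2$. In that case further sampling reveals the roughness, and at that later time a radius of order $\varepsilon$ again satisfies (\ref{ada}). We may be misled once more, but the smoothness can be halved only $d$ times. A rule that becomes $1/\alpha$ times more willing to stop after each halving is therefore wrong with probability $O(\alpha)$, and it needs $\alpha^{-d}$ values of $\varepsilon$ to be sure of stopping. The lower bound uses a random density for which, until the last halving, a further one occurs with conditional probability $4\alpha$ whatever has been observed.

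Adaptation over $[r,2r]$ by estimating the risk is due to \cite{JL,CL,RV}, and we use a version of that method at each possible stopping point. To go beyond $2r$ with a fixed sample size, work after \cite{BN} has restricted the model, either by separation \cite{C,MS,AL} or by self-similarity and related tail conditions \cite{NS,SVZ}. We know of no earlier result that obtains it on the full ball through the choice of the sample size. The idea that a problem may be solvable at well-chosen times, though not at prescribed ones, is familiar in prediction: see Morvai \cite{M} for stationary sequences, and Drucker \cite{D} and Qiao and Valiant \cite{QV} for randomised stopping against arbitrary sequences. Our rules are in that spirit, but use no results from these papers. The opposite situation, in which the stopping time is chosen by an adversary, is studied for estimation in \cite{KG}. Our lower bound uses the sign perturbations of Ingster \cite{I}, superposed on several levels as in the proof of Theorem 4 in \cite{BN}. What is new there is the random mechanism that selects the levels and amplitudes.

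Theorem \ref{main} describes what is possible asymptotically; the windows it requires are far too long for practical use. Section \ref{setting} fixes notation, Section \ref{results} states the two halves of the theorem in more detail with some complements, and Section \ref{proofs} contains the proofs.

\section{The Setting}\label{setting}

\subsection{Wavelets and Sobolev Balls}

Throughout, $r,R,d$ are as in Theorem \ref{main}; note that $R>1$. We use the spaces of \cite{BN}. Let $\{\psi_{lk}:l\ge J_0,k\in\mathcal Z_l\}$ be a Cohen--Daubechies--Vial basis \cite{CDV} of $L^2=L^2([0,1])$ of regularity greater than $R$. Level $J_0$ consists of the scaling functions, whose span contains the constants. For $l>J_0$ we have $|\mathcal Z_l|=2^l$ and $\int\psi_{lk}=0$. There is a constant $c_\psi$ with
\begin{equation}\label{loc}
\sup_x\sum_k|\psi_{lk}(x)|\le c_\psi2^{l/2},\qquad l\ge J_0.
\end{equation}
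For $f\in L^2$, real $a$, and $b\le\infty$, put
\[
e_l=\sum_k\langle f,\psi_{lk}\rangle^2,\qquad e[a,b)=\sum_{a\le l<b}e_l,\qquad\|f\|_{s,2}=\sup_{l\ge J_0}2^{ls}e_l^{1/2}.
\]
Let $W^s=\{f:\|f\|_{s,2}<\infty\}$, which is the Besov space $B^s_{2\infty}$, and let $\Sigma(s,B)$ be the set of probability densities with $\|f\|_{s,2}\le B$. For $s\ge1/2$,
\begin{equation}\label{tail}
e[x,\infty)\le2\|f\|_{s,2}^2\,2^{-2sx}.
\end{equation}
Every density has $e_{J_0}\ge\langle f,1\rangle^2=1$, and hence $\|f\|_{s,2}\ge\|1\|_{s,2}=2^{J_0s}\ge1$. So $\Sigma(r,B_0)$ is nonempty exactly when $B_0\ge2^{J_0r}$, which we always assume. By (\ref{loc}) and $r>1/2$, its elements are bounded by a constant $U=U(r,B_0)$. We write
\[
\rho_m(f)=\inf_{s\in[r,R]}\|f\|_{s,2}^{1/(2s+1)}m^{-s/(2s+1)}
\]
for the adaptive rate at $f$ with $m$ observations.

\subsection{Sequential Procedures}

Under $\Pr_f$, let $X_1,X_2,\dots$ be i.i.d.\ with density $f$, and let $V$ be an independent uniform variable on $(0,1]$. Put $\mathcal F_m=\sigma(V,X_1,\dots,X_m)$. A \emph{procedure with window $[n,N]$} is a pair $(\tau,C)$, where $\tau$ is an $(\mathcal F_m)$-stopping time with $n\le\tau\le N$, and $C$ is a closed $L^2$-ball whose centre and radius $|C|$ are $\mathcal F_\tau$-measurable. Under the measurability convention of \cite{BN}, the restriction to balls affects only the constant $L$.

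\section{Adaptive Confidence Sets at a Stopping Time}\label{results}

\begin{definition}\label{valid}
Let $\alpha,\alpha'\ge0$. A sequence of procedures $(\tau_n,C_n)$ is $(\alpha,\alpha')$-valid on $\Sigma(r,B_0)$, with constant $L$, if (\ref{hon}) and (\ref{ada}) hold as $n\to\infty$, uniformly over $f\in\Sigma(r,B_0)$ and $s\in[r,R]$.
\end{definition}

\subsection{Existence}

As in Theorem 3 of \cite{BN}, the construction requires no knowledge of $B_0$ or of $\|f\|_\infty$.

\begin{theorem}\label{upper}
Let $0<\alpha<1$ and $0\le\alpha'<1$, and set
\[
T=\min\left\{\lceil(4/\alpha)^d\rceil,\ \lceil(d+1)/\alpha\rceil\,\lceil d/\alpha'\rceil\right\},\qquad K=2^{(d+2)T},
\]
the second entry being infinite if $\alpha'=0$. There is a single sequence of procedures with windows $[n,n^K]$ that is $(\alpha,\alpha')$-valid on $\Sigma(r,B_0)$ for every $B_0$. The constant $L$ depends only on $d$ and the wavelet basis.
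\end{theorem}

The external variable $V$ is a convenience, and we explain after the proof how to dispense with it.

\subsection{Lower Bounds}

\begin{theorem}\label{lower}
There are constants $c,\eta,\alpha_0>0$, depending only on $r,R$, with the following properties. Let $0<\alpha\le1/4$, $0\le\alpha'\le1/2$ and $1\le K<\infty$. Suppose that $(\tau_n,C_n)$ has window $[n,n^K]$ and is $(\alpha,\alpha')$-valid on some $\Sigma(r,B_0)$.

A) Then $(\alpha^d+\alpha\alpha')\log K\ge c$.

B) If $\tau_n$ is a function of $V$ alone and $\alpha\le\alpha_0$, then $\alpha\alpha'\log K\ge c$. In particular $\alpha'=0$ is impossible.

Both conclusions persist if $L$ in (\ref{ada}) is replaced by $L\tau_n^\eta$, and if validity is assumed only along a subsequence.
\end{theorem}

Theorems \ref{upper} and \ref{lower}A together give Theorem \ref{main}. Part B shows that the bound $\alpha^{-d}$ depends on looking at the data, and cannot be had by drawing the sample size at random in advance. We can also say exactly which windows allow both errors to vanish.

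\begin{corollary}\label{cor}
Let $N_n\ge n$. A $(0,0)$-valid sequence on $\Sigma(r,B_0)$ with windows $[n,N_n]$ exists if and only if $\log N_n/\log n\to\infty$. In that case one sequence, with one constant $L$, serves for all $B_0$.
\end{corollary}

This sequence covers every density in $W^r$ with probability tending to one, and has radius $O_{\Pr_f}(\tau_n^{-R/(2R+1)})$ at every density in $W^R$. For $\tau_n=n$ these two properties are incompatible, by Theorem 4 of \cite{BN}.

\subsection{The Case of Bounded Radius}

Theorem \ref{lower} uses (\ref{ada}) at densities whose higher Sobolev norms are large, as Definition 1 of \cite{BN} permits. One may be content with adapting to the balls $\Sigma(s,B_0)$ of one fixed radius, as in Theorem 1 and Proposition 1 of that paper. The window must then still be long, but the order of $\log K$ no longer depends on $d$.

\begin{theorem}\label{bounded}
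Let $B_0\ge2^{J_0R}$. Define $K^*_0(\alpha,\alpha')$ like $K^*(\alpha,\alpha')$, but requiring (\ref{ada}) only for $f\in\Sigma(s,B_0)$, and allowing $L$ to depend on $\alpha$ and $B_0$. For $0<\alpha\le1/4$ and $0\le\alpha'\le1/2$ we have $c/\alpha\le\log K_0^*(\alpha,\alpha')\le c'/\alpha$, where $c,c'>0$ depend only on $r,R$.
\end{theorem}

\section{Proofs}\label{proofs}

\subsection{Some Estimates at a Fixed Sample Size}

For $m\ge2$ and integers $l,a>J_0$, define
\[
\hat e_{m,l}=\frac1{m(m-1)}\sum_{u\ne v\le m}\sum_k\psi_{lk}(X_u)\psi_{lk}(X_v),\qquad f_{m,a}=\sum_{l<a}\sum_k\Big(\frac1m\sum_{u\le m}\psi_{lk}(X_u)\Big)\psi_{lk}.
\]
Let $\hat e_m[a,b)=\sum_{a\le l<b}\hat e_{m,l}$ for real $a,b>J_0$. Set
\[
\kappa=4c_\psi^2,\qquad\omega=(\log n)^2,\qquad\nu(m,b)=\omega2^{b/2}/m.
\]
Let $\hat S(m,b)$ be the minimum of $\kappa2^a/m+2\hat e_m[a,b)$ over the integers $J_0<a\le\lceil b\rceil$. Let $\hat f(m,b)=f_{m,a}$ for the least minimiser $a$.

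\begin{lemma}\label{fixed}
Fix $K$ and $B_0$, and let $\mathcal M_n\subset[n,n^K]$ be sets of integers of bounded cardinality. There are events $\Omega_n=\Omega_n(f)$, not involving $V$, with $\inf_{f\in\Sigma(r,B_0)}\Pr_f(\Omega_n)\to1$, on which the following hold for all $m\in\mathcal M_n$ and $J_0<a\le b\le K\log_2n$. Write $\nu=\nu(m,b)$.

i) If $\delta^2\ge16\nu$, then $\hat e_m[a,b)\ge\delta^2$ implies $e[a,b)\ge\delta^2/2$, and $\hat e_m[a,b)<\delta^2$ implies $e[a,b)\le3\delta^2$.

ii) $\|\hat f(m,b)-f\|_2^2\le\hat S(m,b)+10\nu+e[b,\infty)$.

iii) $\hat S(m,b)\le c_0\rho_m(f)^2+8\nu$, where $c_0=\kappa2^{J_0+1}+6$.
\end{lemma}

\begin{proof}
By orthonormality, the covariance matrix of any finite family of the variables $\psi_{lk}(X_1)$ has operator norm at most $U$. The Hoeffding decomposition therefore gives
\[
E_f\hat e_{m,l}=e_l,\qquad\mathrm{Var}_f(\hat e_{m,l})\le4Ue_l/m+4U^22^l/m^2.
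\]
By Chebyshev's inequality, the bound
\begin{equation}\label{ev1}
|\hat e_{m,l}-e_l|\le e_l/2+\omega2^{l/2}/m
\end{equation}
fails with probability at most $4U/\omega+4U^2/\omega^2$.

Next let $Y_u$ be the vector $(\psi_{lk}(X_u)-\langle f,\psi_{lk}\rangle)_{l<a,k}$, for an integer $a$. By (\ref{loc}) it has dimension at most $c_\psi^22^a$, and $|Y_u|^2\le\kappa2^a$. We have
\[
\|f_{m,a}-E_ff_{m,a}\|_2^2=m^{-2}\sum_u|Y_u|^2+m^{-2}\sum_{u\ne v}Y_u\cdot Y_v,
\]
and the last term is centred, with variance at most $2U^2c_\psi^22^a/m^2$. Hence
\begin{equation}\label{ev2}
\|f_{m,a}-E_ff_{m,a}\|_2^2\le\kappa2^a/m+\omega2^{a/2}/m
\end{equation}
fails with probability $O(\omega^{-2})$. Let $\Omega_n$ be the event that (\ref{ev1}) and (\ref{ev2}) hold for all $m\in\mathcal M_n$ and all integers $J_0<l,a\le K\log_2n+1$. Its complement has probability $O(1/\log n)$.

On $\Omega_n$, summing (\ref{ev1}) gives
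\begin{equation}\label{sum}
e[a,b)\le2\hat e_m[a,b)+8\nu,\qquad\hat e_m[a,b)\le\tfrac32e[a,b)+4\nu,
\end{equation}
which proves i). For ii), let $a$ be the minimiser. The squared bias of $f_{m,a}$ is at most $e[a,b)+e[b,\infty)$, and the last term of (\ref{ev2}) is at most $2\nu$. Now use the first inequality in (\ref{sum}).

For iii), take $s\in[r,R]$ with $B=\|f\|_{s,2}<\infty$, and put $D=(B^2m)^{1/(2s+1)}\ge1$. Let $a^*$ be the least integer above $J_0$ with $2^{a^*}\ge D$. Then $2^{a^*}\le2^{J_0+1}D$, and $e[a^*,\infty)\le2D/m$ by (\ref{tail}). The choice $a=\min(a^*,\lceil b\rceil)$ and (\ref{sum}) give $\hat S(m,b)\le c_0D/m+8\nu$. It remains to take the infimum over $s$.
\end{proof}

\subsection{A Family of Candidate Balls}\label{cand}

Fix an integer $T\ge1$ and put
\[
A=2^{d+2},\qquad K=A^T,\qquad R'=R-\frac1{12K}\ge\frac{5R}6.
\]
Since $R'<2^{d+1}r$, we can fix $\lambda\in(1,2)$ with $\lambda^{d+1}r>R'$. Define
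\[
h_i=\frac{A^{i-1}\log_2n}{2R'+1},\qquad\varepsilon_i=2^{-R'h_i},\qquad x_{ij}=\lambda^jh_i,\qquad m_{ij}=\lceil2^{x_{ij}}\varepsilon_i^{-2}\rceil.
\]
We call $i\in\{1,\dots,T\}$ a \emph{round} and $j\in\{0,\dots,d\}$ a \emph{stage}. We have $m_{i0}=n^{A^{i-1}}$ and $\varepsilon_i=m_{i0}^{-R'/(2R'+1)}$, and
\[
n=m_{10}\le\dots\le m_{1d}\le m_{20}\le\dots\le m_{Td}\le m_{T+1,0}=n^K.
\]
These sample sizes form the set $\mathcal M_n$. We take $n$ so large that $h_1>J_0$.

Every pair $(i,0)$ is declared \emph{flagged}. For $j\ge1$, the pair $(i,j)$ is flagged if
\[
\hat e_{m_{ij}}[x_{ij},x_{i,j+1})\ge\varepsilon_i^2.
\]
Let $G_i$ be the largest flagged stage of round $i$.

We passed from $R$ to $R'$ in order to have $\lambda<2$ even when $R=2^{d+1}r$. To recover the exact rate for $s\in(R',R]$ we use a smaller ball until the data show that $\|f\|_{R',2}$ is large. Put $\delta_i=m_{i0}^{-R/(2R+1)}\ge2^{-Rh_i}$, and call round $i$ \emph{marked} if
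\[
\hat e_{m_{i+1,0}}[3h_i/2,h_{i+1})\ge\delta_i^2.
\]
The candidate balls $C_{ij}$ are defined as follows.
\begin{itemize}
\item If $j=0$ and no round before $i$ is marked, $C_{ij}$ has centre $\hat f(m_{i0},3h_i/2)$ and squared radius $\hat S(m_{i0},3h_i/2)_++4\delta_i^2$. We call it \emph{narrow}.
\item Otherwise $C_{ij}$ has centre $\hat f(m_{ij},x_{i,j+1})$ and squared radius $\hat S(m_{ij},x_{i,j+1})_++(3d+1)\varepsilon_i^2$.
\end{itemize}
The ball $C_{ij}$, the flag of $(i,j)$, and $G_1,\dots,G_{i-1}$ are functions of the first $m_{ij}$ observations.

\begin{proposition}\label{game}
Let $L^2=c_0+12d+8$. For every $B_0$, all large $n$, and all $f\in\Sigma(r,B_0)$, the following hold on $\Omega_n$.

i) If $j\ge G_i$ then $f\in C_{ij}$, except possibly when $j=0$ and $i$ is the first marked round.

ii) If $j\le\max_{i\le i'\le T}G_{i'}$ then $|C_{ij}|\le L\rho_{m_{ij}}(f)$.
\end{proposition}

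\begin{proof}
We first list the negligible terms; all bounds are uniform in $f$. Since $\lambda<2$ and $\lambda^{d+1}r>R'$, and by (\ref{tail}),
\begin{equation}\label{neg1}
\nu(m_{ij},x_{i,j+1})\le\omega2^{-(1-\lambda/2)x_{ij}}\varepsilon_i^2=o(\varepsilon_i^2),\qquad e[x_{i,d+1},\infty)=o(\varepsilon_i^2).
\end{equation}
Since $(2R'+1)/(2R+1)\ge5/6$, $\varepsilon_{i+1}\le\delta_i$ and $rA\ge2R$, we have respectively
\begin{equation}\label{neg2}
\begin{gathered}
\nu(m_{i0},3h_i/2)\le\omega2^{-h_i/12}\delta_i^2,\qquad\nu(m_{i+1,0},h_{i+1})\le\omega2^{-h_{i+1}/2}\delta_i^2,\\
e[h_{i+1},\infty)\le2B_0^22^{-4Rh_i}.
\end{gathered}
\end{equation}
All three are $o(\delta_i^2)$. In particular Lemma \ref{fixed}i applies to every flag and every mark.

i) Suppose that $C_{ij}$ is not narrow. No stage after $j$ in round $i$ is flagged, so $e[x_{i,j+1},x_{i,d+1})\le3d\varepsilon_i^2$. Lemma \ref{fixed}ii and (\ref{neg1}) then give $f\in C_{ij}$. If $C_{i0}$ is narrow and $i$ is not the first marked round, then round $i$ is unmarked. So $e[3h_i/2,h_{i+1})\le3\delta_i^2$, and Lemma \ref{fixed}ii and (\ref{neg2}) give $f\in C_{i0}$.

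ii) Write $m=m_{ij}$ and $\rho=\rho_m(f)$. For a narrow ball $\delta_i\le\rho$, because $\|f\|_{s,2}\ge1$, and Lemma \ref{fixed}iii gives $|C_{ij}|^2\le(c_0+5)\rho^2$. For the other balls it gives
\begin{equation}\label{rad}
|C_{ij}|^2\le c_0\rho^2+(3d+2)\varepsilon_i^2,
\end{equation}
so it suffices to show that $\rho\ge\varepsilon_i/2$.

Let $j\ge1$. For any round $i'$ with $G_{i'}\ge j$, Lemma \ref{fixed}i gives $e[x_{i'j},\infty)\ge\varepsilon_{i'}^2/2$. By (\ref{tail}),
\begin{equation}\label{norm}
\|f\|_{s,2}\ge\tfrac12\,2^{(s\lambda^j-R')h_{i'}},\qquad s\in[r,R].
\end{equation}
By hypothesis we may take $i'\ge i$. It follows that
\[
\|f\|_{s,2}\ge\tfrac12\,2^{(s\lambda^j-R')h_i}=\tfrac12\,\varepsilon_i2^{sx_{ij}};
\]
this comes from (\ref{norm}) if $s\lambda^j\ge R'$, and from $\|f\|_{s,2}\ge1$ otherwise. As $m\le2^{1+x_{ij}}\varepsilon_i^{-2}$, we obtain $\|f\|_{s,2}m^{-s}\ge2^{-1-s}\varepsilon_i^{2s+1}$, and so $\rho\ge\varepsilon_i/2$.

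Finally let $j=0$, with some round $i'<i$ marked. For $s\le R'$ we have $m^{-s/(2s+1)}\ge\varepsilon_i$. For $s\in[R',R]$, the mark and (\ref{tail}) give
\[
\|f\|_{s,2}\ge\tfrac12\,2^{(3s/2-R)h_{i'}}\ge\tfrac12\,2^{Rh_1/4}\ge\tfrac12\,n^{1/12},
\]
using $R>1$. Since $m\le n^K$ and $K(R-R')=1/12$,
\[
\|f\|_{s,2}^{1/(2s+1)}m^{-s/(2s+1)}\ge\tfrac12\,n^{1/(12(2R+1))}\,m^{-(R-R')/(2R+1)}\,\varepsilon_i\ge\varepsilon_i/2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

We give one rule for each of the two values of $T$. Each rule selects a pair $(i,j)$, stops at $m_{ij}$ and reports $C_{ij}$. Whether $(i,j)$ is selected will be $\mathcal F_{m_{ij}}$-measurable, so this defines a procedure with window $[n,n^K]$. To bound the errors we condition on the whole sequence $X_1,X_2,\dots$, assume that $\Omega_n$ holds, and use only the randomness of $V$.

\medskip\noindent\emph{First rule.} Let $p=\alpha/4$ and $T=\lceil p^{-d}\rceil$. Go through the flagged pairs in lexicographic order, giving $(i,j)$ the weight $p^{d-j}$. Select the first pair at which the accumulated weight is at least $V$. One exists, since the pairs $(i,0)$ alone have total weight $Tp^d\ge1$. The selected pair has $j\le G_i$, so Proposition \ref{game}ii gives (\ref{ada}) with $\alpha'=0$.

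Coverage can fail only if $j<G_i$, or at the exceptional pair of Proposition \ref{game}i, which has weight $p^d$. The flagged pairs of round $i$ with $j<G_i$ have total weight at most $p^{d-G_i}p/(1-p)$. Let $i^*$ be the round in which the accumulated weight first reaches $1$. No later round can be selected, and
\[
\sum_{i<i^*}p^{d-G_i}<1,\qquad p^{d-G_{i^*}}\le1.
\]
The probability of selecting a pair is at most its weight. So the conditional probability of non-coverage is at most $2p/(1-p)+p^d\le4p=\alpha$.

\medskip\noindent\emph{Second rule.} Let $\alpha'>0$, $H=\lceil(d+1)/\alpha\rceil$ and $T=H\lceil d/\alpha'\rceil$. Put $G_i=0$ for $i\le0$, and
\[
j(i)=\max(G_{i-H},\dots,G_{i-1}).
\]
Select $(I,j(I))$, where $I=\lceil TV\rceil$ is uniform on $\{1,\dots,T\}$.

Among any $H$ consecutive rounds, those with $G_i>j(i)$ have strictly increasing values $G_i\in\{1,\dots,d\}$, so there are at most $d$ of them. By Proposition \ref{game}i, coverage fails with conditional probability at most $d/H+1/T\le\alpha$.

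If the hypothesis of Proposition \ref{game}ii fails at $(i,j(i))$, then $j(i)\ge1$, and the last round $i'\le T$ with $G_{i'}=j(i)$ lies in $[i-H,i-1]$. For each of the $d$ possible values of $j(i)$ this leaves at most $H$ values of $i$. So the bound on the radius fails with conditional probability at most $dH/T\le\alpha'$.

As $\Pr_f(\Omega_n)\to1$ uniformly, the theorem follows.\qed

\medskip
To avoid external randomisation, replace $V$ by $1/n$ times the rank of $X_1$ among $X_1,\dots,X_n$. All flags, marks and balls, and the event $\Omega_n$, are symmetric in these observations, and so are independent of the rank. Given them, the rules depend on $V$ through a partition of $(0,1]$ into at most $(d+1)T$ intervals. The error probabilities therefore change by $O(1/n)$.

\subsection{A Perturbation Lemma}

Part i) of the next lemma is the usual $\chi^2$ computation \cite{I}, carried out at a non-uniform density. Part ii) lets us conclude that a small ball misses the truth without assuming coverage at the unperturbed density.

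\begin{lemma}\label{pert}
Let $l>J_0$ and $a>0$. For $\sigma\in\{\pm1\}^{\mathcal Z_l}$ put $g_\sigma=a2^{-l/2}\sum_k\sigma_k\psi_{lk}$, so that $\|g_\sigma\|_2=a$. Let $f_0\ge1/2$ be a density with $f_0+g_\sigma\ge0$ for all $\sigma$. Write $E_\sigma$ for the average over $\sigma$, and $\zeta=ma^22^{-l/2}$.

i) On $\mathcal F_m$, the total variation distance between $E_\sigma\Pr_{f_0+g_\sigma}$ and $\Pr_{f_0}$ is at most $(e^{2\zeta^2}-1)^{1/2}$.

ii) For every $\mathcal F_m$-measurable estimator $\tilde f$,
\[
E_\sigma\Pr_{f_0+g_\sigma}\{\|\tilde f-f_0-g_\sigma\|_2\le a/2\}\le\exp(\zeta2^{l/2}-3\cdot2^l/16).
\]
\end{lemma}

\begin{proof}
Let $Z_\sigma$ be the likelihood ratio of $\Pr_{f_0+g_\sigma}$ to $\Pr_{f_0}$ on $\mathcal F_m$. The matrix $\Gamma=(\int\psi_{lk}\psi_{lk'}/f_0)_{k,k'}$ has operator norm at most $2$. Since $\int g_\sigma=0$,
\[
E_{f_0}Z_\sigma Z_{\sigma'}=(1+a^22^{-l}\sigma^\top\Gamma\sigma')^m\le\exp(ma^22^{-l}\sigma^\top\Gamma\sigma').
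\]
The average of the right side over $\sigma'$ is at most $\exp(m^2a^42^{-2l}|\Gamma\sigma|^2/2)\le e^{2\zeta^2}$. This proves i). Taking $\sigma'=\sigma$ gives $E_{f_0}Z_\sigma^2\le\exp(2\zeta2^{l/2})$.

For ii), fix $v\in L^2$. If $\|v-g_\sigma\|_2\le a/2$, then $v\ne0$ and
\[
2\langle v,g_\sigma\rangle\ge\|v\|_2^2+3a^2/4\ge\sqrt3\,a\|v\|_2.
\]
By Hoeffding's inequality this holds for at most a fraction $\exp(-3\cdot2^l/8)$ of all $\sigma$. Apply this with $v=\tilde f-f_0$, and use the Cauchy--Schwarz inequality on $E_\sigma E_{f_0}[Z_\sigma1\{\|v-g_\sigma\|_2\le a/2\}]$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{lowproof}

We construct a random density in $\Sigma(r,B_0)$, and bound the probability of each way in which the procedure can stop. We use (\ref{ada}) only with $L\tau_n^\eta$ in place of $L$. Limits are taken along the subsequence on which validity holds, and we drop the index $n$ from $\tau_n,C_n$.

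\medskip\noindent\emph{Constants.} Let $\beta(s)=s/(2s+1)$ and $s_j=R(r/R)^{j/d}$ for $0\le j\le d$. Then $s_0=R$, $s_d=r$ and $s_j>2s_{j+1}$, so that
\[
\Delta=\min_{0\le j<d}\big(\beta(s_j)-\beta(2s_{j+1})\big)>0.
\]
Put $\eta=\Delta/4$. Choose $q\in(1,2)$ with $q^2-1\le\Delta/2$, such that the numbers $q^i/(2s_j+1/2)$, $i\in\mathbb Z$, $1\le j\le d$, are all distinct. The last condition excludes only countably many $q$. Choose an integer $w\ge1$ with $Rq^{1-w}\le\Delta/4$. These constants depend only on $r,R$. Set
\[
n_i=n^{q^i}\ \ (i\in\mathbb Z),\qquad T=\lfloor\log K/\log q\rfloor+1,\qquad p=4\alpha.
\]
The events $E_i=\{n_{i-1}\le\tau<n_i\}$, $1\le i\le T$, partition the sample space.

\medskip\noindent\emph{The prior.} For $1\le i\le T$ and $1\le j\le d$, let
\[
l_{ij}=\left\lceil\frac{\log_2n_{i+1}}{2s_j+1/2}\right\rceil,\qquad a_{ij}=2^{-s_jl_{ij}}.
\]
For large $n$ the levels $l_{ij}$ are distinct and exceed $J_0$. Moreover
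\begin{equation}\label{amp}
n_ia_{ij}^22^{-l_{ij}/2}\le n_i/n_{i+1}\le n^{1-q},\qquad a_{ij}\ge2^{-R}n_{i+1}^{-\beta(2s_j)}.
\end{equation}
Let $\xi_1,\dots,\xi_T$ be independent Bernoulli variables with parameter $p$. Put $\gamma_i=0$ for $i\le0$, and recursively
\[
M_i=\max(\gamma_{i-w},\dots,\gamma_{i-1}),\qquad\gamma_i=\xi_i\min(M_i+1,d).
\]
If $\gamma_i=0$, let $g_i=0$. If $\gamma_i=j\ge1$, let $g_i$ be the perturbation of Lemma \ref{pert} with $l=l_{ij}$, $a=a_{ij}$ and independent uniform signs $\sigma_i$. Define
\[
f^{(i)}=1+g_1+\dots+g_i,\qquad f=f^{(T)}.
\]
By (\ref{loc}), $\|g_i\|_\infty\le c_\psi\max_ja_{ij}\to0$. Also $\|g_i\|_{r,2}\le1$, and the levels are distinct. So for large $n$, the sum of $1$ and any subfamily of the $g_i$ is a density in $\Sigma(r,B_0)$ bounded below by $1/2$. Let $\mathbb P,\mathbb E$ refer to the joint law of the prior variables, of $V$, and of a sample from $f$.

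Let $\mathcal H_i$ be generated by $(\xi_u,g_u)_{u<i}$. Condition on $\mathcal H_i$ and on $\xi=(\xi_1,\dots,\xi_T)$, and remove $g_T,g_{T-1},\dots,g_i$ in turn using Lemma \ref{pert}i with $m=\lfloor n_i\rfloor$. By (\ref{amp}), $\zeta\le n^{1-q}$ at each step. Hence, for every event $F$ determined by $\mathcal H_i$ and $\mathcal F_{\lfloor n_i\rfloor}$,
\begin{equation}\label{hide}
\mathbb P(F\mid\mathcal H_i,\xi)=\Pr_{f^{(i-1)}}(F)+o(1),
\end{equation}
where the $o(1)$ is uniform, and the variables in $\mathcal H_i$ are held fixed on the right.

On $\{M_i<d\}$ put $t_i=a_{i,M_i+1}/2$, which is $\mathcal H_i$-measurable. We split $E_i$ into three events, to each of which (\ref{hide}) applies:
\[
S_i=E_i\cap\{M_i<d,\,|C|\le t_i\},\quad O_i=E_i\cap\{M_i<d,\,|C|>t_i\},\quad D_i=E_i\cap\{M_i=d\}.
\]

\medskip\noindent\emph{1) Stopping with a small ball.} Since $\xi_i$ is independent of $\mathcal H_i$, (\ref{hide}) gives
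\[
\mathbb P(S_i,\,\xi_i=1)=p\,\mathbb P(S_i)+o(1).
\]
On $S_i\cap\{\xi_i=1\}$ we have $|C|\le\|g_i\|_2/2$. Condition on $\xi$ and on all $g_u$, $u\ne i$. Apply Lemma \ref{pert}ii with $f_0=f-g_i$ and $m=\lfloor n_i\rfloor$, to the estimator that equals the centre of $C$ on $E_i$ and zero elsewhere. This yields $\mathbb P(S_i,\,\xi_i=1,\,f\in C)=o(1)$. The $S_i$ are disjoint, and $\mathbb P(f\notin C)\le\alpha+o(1)$ by (\ref{hon}). Therefore
\begin{equation}\label{b1}
\sum_i\mathbb P(S_i)\le\alpha/p+o(1)=1/4+o(1).
\end{equation}

\medskip\noindent\emph{2) Stopping with a large ball.} Fix the prior variables, and suppose that $M_i=j<d$. For $i-w\le u<i$ we have $\gamma_u\le j$, and so $\|g_u\|_{s_j,2}\le1$. For $u<i-w$, a nonzero $g_u$ has level at most $1+\log_2n_{i-w}$, and so $\|g_u\|_{s_j,2}\le(2n_{i-w})^R$. By the choice of $w$, it follows that $\|f^{(i-1)}\|_{s_j,2}=O(n_{i-1}^{\Delta/4})$. On $E_i$ we thus have
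\[
L\tau^\eta\|f^{(i-1)}\|_{s_j,2}^{1/(2s_j+1)}\tau^{-\beta(s_j)}=O\big(n_{i-1}^{(1+q)\Delta/4-\beta(s_j)}\big).
\]
On the other hand, by (\ref{amp}), $\beta<1/2$ and the choice of $q$,
\[
t_i\ge2^{-R-1}n_{i-1}^{-q^2\beta(2s_{j+1})}\ge2^{-R-1}n_{i-1}^{3\Delta/4-\beta(s_j)}.
\]
Since $q<2$, for large $n$ the event $O_i$ is contained in the event in (\ref{ada}) for the density $f^{(i-1)}$ and the smoothness $s_{M_i}$.

As $i$ runs over the indices with $M_i<d$, the pair $(f^{(i-1)},M_i)$ takes at most $1+d\sum_{u<T}\xi_u$ values. Indeed it equals $(1,0)$ until the first perturbation, and each perturbation produces one new density. The events $O_i$ belonging to one value of the pair are disjoint, so their probabilities under that density sum to at most $\alpha'+o(1)$. Averaging over the prior and using (\ref{hide}),
\begin{equation}\label{b2}
\sum_i\mathbb P(O_i)=\mathbb E\sum_i\Pr_{f^{(i-1)}}(O_i)+o(1)\le\alpha'\big(1+dp(T-1)\big)+o(1).
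\end{equation}

\medskip\noindent\emph{3) Stopping after the last halving.} If $\gamma_u\ge j\ge1$, then by induction on $j$ there are indices $1\le u_1<\dots<u_j=u$, with successive gaps at most $w$, at all of which $\xi$ equals $1$. The event $\bigcup_iD_i$ requires $\gamma_u=d$ for some $u\le T-1$. Hence
\begin{equation}\label{b3}
\sum_i\mathbb P(D_i)\le(T-1)w^{d-1}p^d.
\end{equation}

The left sides of (\ref{b1}), (\ref{b2}) and (\ref{b3}) add up to $1$. Letting $n\to\infty$ and using $\alpha'\le1/2$, we find
\[
\tfrac14\le(T-1)\big(4d\,\alpha\alpha'+4^dw^{d-1}\alpha^d\big).
\]
Since $T-1\le\log K/\log q$, this proves A.

If $\tau$ is a function of $V$, then $E_i$ is independent of $M_i$, and $\mathbb P(M_i=d)\le wp$. The right side of (\ref{b3}) may then be replaced by $wp$, which is at most $1/8$ when $\alpha\le\alpha_0=1/(32w)$. We obtain $1/8\le4d\,\alpha\alpha'(T-1)$, which proves B.\qed

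\subsection{Proof of Corollary \ref{cor}}

If $N_n\le n^K$ along a subsequence, a $(0,0)$-valid sequence contradicts Theorem \ref{lower}A with $\alpha'=0$ and $\alpha$ small.

Conversely, suppose that $\log N_n/\log n\to\infty$. For each integer $k>2^{J_0r}$ take the procedures of Theorem \ref{upper} with $\alpha=1/k$ and $\alpha'=0$, and let $K_k$ be their exponent. The constant $L$ does not depend on $k$. Choose strictly increasing integers $n(k)$ such that, for $n\ge n(k)$, we have $n^{K_k}\le N_n$ and both error probabilities of the $k$th procedure are at most $2/k$ on $\Sigma(r,k)$. Use the $k$th procedure when $n(k)\le n<n(k+1)$.\qed

\subsection{Proof of Theorem \ref{bounded}}

For the upper bound, use the balls of Subsection \ref{cand} with $T=\lceil(d+1)/\alpha\rceil$. Select the round $I=\lceil TV\rceil$ and the stage $j=\max(0,G_1,\dots,G_{I-1})$. At most $d$ values of $I$ give $G_I>j$, so by Proposition \ref{game}i coverage fails with probability at most $(d+1)/T+o(1)\le\alpha+o(1)$.

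We bound the radius on $\Omega_n$, for $f\in\Sigma(s,B_0)$. If $j=0$, Proposition \ref{game}ii applies. If $j\ge1$, then (\ref{norm}) holds for some $i'<I$, and $h_I\le Kh_{i'}$. Hence
\[
\varepsilon_I^{2s+1}m_{Ij}^s\le2^s\,2^{(s\lambda^j-R')h_I}\le2^s(2B_0)^K.
\]
Together with (\ref{rad}) this gives (\ref{ada}) with $\alpha'=0$, for a constant depending on $K$ and $B_0$.

For the lower bound, use the notation of Subsection \ref{lowproof}, and define $S_i$ and $O_i$ with $M_i=0$. Apply both parts of Lemma \ref{pert} with $f_0=1$, $l=l_{i1}$, $a=a_{i1}$ and $m=\lfloor n_i\rfloor$. With (\ref{hon}) they give
\[
\Pr_1(S_i)=E_\sigma\Pr_{1+g_\sigma}(S_i)+o(1)\le\alpha+o(1).
\]
Since $1\in\Sigma(R,B_0)$, the comparison in step 2) gives $\sum_i\Pr_1(O_i)\le\alpha'+o(1)$. So $1\le T\alpha+\alpha'$, and
\[
\frac{\log K}{\log q}\ge T-1\ge\frac1{2\alpha}-1\ge\frac1{4\alpha},
\]
which completes the proof.\qed

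\end{document}
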